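# Spurious Local Minima in Minimum Density Projection Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minimum density hyperplanes are computed by locally minimising a projection index built from a univariate kernel density estimator. We determine the dimension at which this index acquires spurious local minima. The data are $n$ draws from a Gaussian mixture in $\mathbb R^d$ whose components have bounded means and covariance eigenvalues bounded above and below. The bandwidth $h$ is polynomially small in $n$ and satisfies $d\log(1/h)=o(nh)$, so that the index converges uniformly. Its local minima are governed by the ratio $d\log(1/h)/(nh^3)$. If this tends to zero, every local minimiser is nearly stationary for the population problem. If $d\to\infty$ and the ratio has a positive finite limit, an explicit slope of the population objective determines, with a sharp constant, where local minimisers occur and the exponential growth rate of the number that are a bandwidth apart. If both diverge and the balancing constraint has positive width, local minimisers become dense on the sphere. Under the recommended bandwidth rule the transition is at $d\asymp n^{2/5}/\log n$, although global minimisation remains consistent for $d=o(n^{4/5}/\log n)$.

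## 1. Introduction

This paper concerns the following question: *in how many dimensions is a locally optimal low density hyperplane of a sample close to being stationary for the underlying distribution?*

Ben-David et al. (2009) measure the quality of a separating hyperplane by the integral of the probability density over it. Pavlidis, Hofmeyr and Tasoulis (2016) turned this criterion into a practical clustering method, minimum density projection pursuit (MDP²). They estimate the integral from a one-dimensional projection, minimise exactly over the offset, and search locally over the normal vector. Only univariate smoothing is needed, so they use a univariate bandwidth rule, $h\asymp n^{-1/5}$, in every dimension. They prove that the global solution tends to the maximum margin hyperplane as $h\to0$. They also report that local minima are more troublesome in higher dimensions, without quantifying the effect. Hofmeyr (2021) proves convergence to population stationary points for a stochastic gradient variant in fixed dimension.

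For kernel density estimators themselves, the expected number of modes in fixed dimension was studied by Mammen (1995), Konakov and Mammen (1997) and Geshkovski et al. (2024). In one dimension false modes spread over the bulk of the distribution once $nh^3$ is bounded, because the noise in the derivative then matches the signal. The same comparison is our starting point. In projection pursuit, Bickel et al. (2018) show that Gaussian samples have markedly non-Gaussian projections when $d$ is proportional to $n$, and Grozavescu and Girolami (2026) bound the depth of spurious minima of the kurtosis index. In our setting all projected densities are estimated consistently.

The closest results in growing dimension concern empirical risks with a fixed loss. Mei et al. (2018) show that, under regularity conditions, $n\ge Cd\log d$ observations suffice for the empirical and population stationary points to correspond. For Gaussian features and $n$ proportional to $d$, Maillard et al. (2020, 2026), Asgari et al. (2025) and Montanari and Saeed (2026) compute or bound expected numbers of critical points and local minima by the Kac–Rice formula. An expectation can rule out local minima, but it cannot show that a typical sample has any. Typical counts are known for certain Gaussian fields (Subag, 2017), and were predicted for empirical risks by the replica method (Maillard et al., 2020).

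We prove matching lower and upper bounds that hold with high probability for the MDP² index, including its inner minimisation, its penalty and its data-dependent bandwidth. We work with Gaussian mixtures under assumptions (A1)–(A3) below. To each feasible hyperplane we attach an explicit squared slope $J$ of the population objective. Suppose that $d\to\infty$ and $d\log(1/h)\asymp nh^3$. On a spherical cap where the best hyperplanes have slope close to $J$, the logarithm of the number of $h$-separated local minimisers is, to leading order,
$$
d\log(1/h)-J\,nh^3
$$
when this is positive. When it is negative there are none. To our knowledge this is the first such result for a kernel projection index in growing dimension. It shows that a general guarantee of near-stationarity for the local solutions of MDP² requires $h\gg(d\log n/n)^{1/3}$, which also limits how far $h$ can be reduced towards the maximum margin regime.

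The lower bound does not use the Kac–Rice formula. We prescribe a shape for the sampling noise that cancels the population slope and creates a well, and show that many directions exhibit this shape. Distant directions behave almost independently, as in the random energy model of Derrida (1981). The device of strengthening a weak second moment bound by concentration is due to Frieze (1990).

Section 2 sets out the model and the basic estimates. Section 3 locates and counts the local minima, Section 4 treats two Gaussian clusters explicitly, and Section 5 concludes.

## 2. Problem Formulation

Let $X_1,\dots,X_n$ be independent copies of a vector $X\in\mathbb R^d$, $d\ge2$, with density $p$, mean zero and covariance $\Sigma$. Both $d$ and $p$ may depend on $n$. For $v$ in the unit sphere $\mathcal S^{d-1}$, the density on the hyperplane $H(v,b)=\{x:v\cdot x=b\}$ is $I(v,b)=\int_{H(v,b)}p$. This equals the density of $v\cdot X$ at $b$. Fix $\alpha\ge0$, put $\sigma(w)=(w^\top\Sigma w)^{1/2}$, and define
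$$
F(v)=[-\alpha\sigma(v),\alpha\sigma(v)],\qquad \phi(v)=\min_{b\in F(v)}I(v,b),\qquad B(v)=\operatorname*{arg\,min}_{b\in F(v)}I(v,b).
$$

Let $K$ be the standard normal density, and let $\hat\mu,\hat\Sigma,\hat\sigma$ be the sample mean and the sample versions of $\Sigma,\sigma$. With bandwidth $\hat h$, the projection index of Pavlidis et al. (2016) is $\hat\phi(v)=\min_{b\in\mathbb R}f(v,b)$, where
$$
f(v,b)=\hat I(v,b)+\frac{L}{\eta^{\epsilon}}\operatorname{dist}\big(b,\hat F(v)\big)^{1+\epsilon},\qquad
\hat I(v,b)=\frac1{n\hat h}\sum_{i=1}^nK\Big(\frac{v\cdot X_i-b}{\hat h}\Big).
$$
Here $\hat F(v)$ is the interval with endpoints $v\cdot\hat\mu\pm\alpha\hat\sigma(v)$, $L=(\hat h^2\sqrt{2\pi e})^{-1}$, and $\eta,\epsilon\in(0,1)$ are fixed.

The following assumptions hold throughout, for fixed $R\ge1$ and $\beta>0$.

* **(A1)** $p$ is a mixture, with arbitrary mixing measure, of laws $\mathcal N(y,S)$ with $\|y\|\le R$ and all eigenvalues of $S$ in $[1/R,R]$.
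* **(A2)** $\hat h/h\to1$ in probability, for a deterministic sequence $h\le n^{-\beta}$.
* **(A3)** $\Lambda:=d\log(1/h)=o(nh)$.

The recommended rule $\hat h=0.9\|\hat\Sigma\|^{1/2}n^{-1/5}$ satisfies (A2) and (A3) whenever $d\log n=o(n^{4/5})$. We write
$$
a=\sqrt{\frac{\Lambda}{nh}}\to0,\qquad \tau_n=\frac{\Lambda}{nh^3}=\frac{a^2}{h^2}.
$$
The noise in $\hat I$ has amplitude $a$ and varies over distances of order $h$, so $\tau_n$ measures its squared slope. Positive constants $c,C$ depend only on quantities declared fixed. All $o(\cdot)$ terms are uniform over the hyperplanes under consideration.

### 2.1 The Slope of a Hyperplane

We identify a displacement $m=(u,t)\in\mathbb R^{d+1}$ of $(v,b)$ with the affine function $m(x)=u\cdot x-t$. We write $\|m\|$ for the Euclidean norm of $(u,t)$, and call $m$ *tangent* if $u\perp v$. The derivative of $I$ along $m$ is $DI(v,b)[m]$. Put
$$
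\langle g\rangle_{v,b}=\int_{H(v,b)}g\,p ,
$$
omitting $(v,b)$ when it is clear.

For $b\in F(v)$, let $T(v,b)$ be the closed convex cone of tangent $m$ that preserve feasibility to first order. That is, we require $t\le\alpha\nabla\sigma(v)\cdot u$ if $b=\alpha\sigma(v)$, and $-t\le\alpha\nabla\sigma(v)\cdot u$ if $b=-\alpha\sigma(v)$. Define
$$
J(v,b)=2\sqrt\pi\,\Big(\max\big\{-DI(v,b)[m]\;:\;m\in T(v,b),\ \langle m^2\rangle\le1\big\}\Big)^2 .
$$
Thus $J(v,b)=0$ exactly when $(v,b)$ is a stationary point of the constrained population problem.

Set $b_0=1+\alpha(R+R^2)^{1/2}$, so that $F(v)\subset[1-b_0,b_0-1]$.

**Lemma 1.** *The following hold uniformly in $d$ and $v$.*

1. *$I$ and its first two derivatives are bounded, and $I\ge c$ for $|b|\le b_0$. For $0<s<1$, the function $I_s(v,b)=s^{-1}\mathbb EK((v\cdot X-b)/s)$ and its first derivatives are within $Cs^2$ of those of $I$.*
2. *$\langle|m|^k\rangle\le(C\sqrt k\,\|m\|)^k$ for all $b$, $m$ and $k\ge1$. If $m$ is tangent and $|b|\le b_0$, then $\langle m^2\rangle\ge c\|m\|^2$. Moreover $\langle m^2\rangle_{v,b}$ is Lipschitz in $(v,b,m)$ on bounded sets.*
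3. *Let $\omega:\mathbb R^2\to\mathbb R$ satisfy $|\omega(0)|\le C$ and $|\omega(z)-\omega(z')|\le C(1+\|z\|+\|z'\|)\|z-z'\|$. If $\|u_1\|,\|u_2\|\le C$, then $b\mapsto\langle\omega(u_1\cdot x,u_2\cdot x)\rangle_{v,b}$ has bounded Lipschitz constant on $\mathbb R$.*

**Proof.** Each claim is preserved under mixing, so take $X\sim\mathcal N(y,S)$. Then $I(v,\cdot)$ is the $\mathcal N(v\cdot y,v^\top Sv)$ density, and $I_s$ is obtained by adding $s^2$ to the variance. This gives part 1.

Given $v\cdot X=b$, the vector $X$ is Gaussian with mean $y+Sv(b-v\cdot y)/(v^\top Sv)$ and covariance $S-Svv^\top S/(v^\top Sv)$. The mean has norm at most $C(1+|b|)$ and is Lipschitz in $b$, while $I$ and $|\partial_bI|$ are at most $Ce^{-cb^2}$. Since $\langle g\rangle=I(v,b)\,\mathbb E[g(X)\mid v\cdot X=b]$, the moment and Lipschitz bounds follow.

For $u\perp v$ the conditional variance of $u\cdot X$ is
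$$
\min_s\,(u-sv)^\top S(u-sv)\ge\|u\|^2/R. \tag{1}
$$
For $|b|\le b_0$ the conditional mean of $m(X)$ has modulus at least $|t|-C\|u\|$. Together these give $\langle m^2\rangle\ge c\|m\|^2$. ∎

### 2.2 Uniform Approximation

We normalise the empirical process as
$$
\mathbb Gg=\frac1{nha}\sum_{i=1}^n\big(g(X_i)-\mathbb Eg(X)\big),
$$
and call $g$ *localised* if $\mathbb E|g(X)|^k\le k!\,C^kh$ for all integers $k\ge1$. Suppose that $g$ is localised and $\mathbb Eg^2\le Vh$, with $V\ge c$. Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) then reads
$$
\mathbb P\big(\mathbb Gg\ge\sqrt{2Vx}+Cax\big)\le e^{-x\Lambda},\qquad x>0. \tag{2}
$$

Let $\mathcal L$ be the set of affine functions $\ell(x)=w\cdot x-w_0$ with $1/4\le h\|w\|\le4$ and $h|w_0|\le4b_0$. It contains $W_{v,b}(x)=(v\cdot x-b)/h$ for $|b|\le b_0$. Put
$$
G(\ell)=\mathbb G[K(\ell)],\qquad G'(\ell;m)=\mathbb G[mK'(\ell)].
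$$

**Lemma 2.** *There is an event $\mathcal E$, with probability tending to one, on which the following hold.*

1. *$\hat h/h=1+o(1)$ and $\|\hat\mu\|+\|\hat\Sigma-\Sigma\|\le Ca\sqrt h$.*
2. *$G$ and $G'(\cdot\,;m)$, for $\|m\|\le1$, are bounded by $C$ on $\mathcal L$ and are $C$-Lipschitz along segments in $\mathcal L$. They change by $o(1)$ when $\ell$ is rescaled within $\mathcal L$ by a factor $1+o(1)$.*

**Proof.** We have $a\sqrt h=\sqrt{\Lambda/n}$ and $d=o(\Lambda)$. Part 1 therefore follows from (A2), from $\mathbb E\|\hat\mu\|^2\le Cd/n$, and from the sub-Gaussian covariance bound $\|\hat\Sigma-\Sigma\|=O_{\mathbb P}(\sqrt{d/n})$ (Vershynin, 2018, Theorem 4.7.1).

For part 2 consider $g=mm'\chi(\ell)$, where $\|m\|,\|m'\|\le1$, $\ell\in\mathcal L$, and $\chi(z)$ is one of $K,K',K'',zK',zK''$. Each $\chi$ is bounded and integrable. Integrating Lemma 1(2) over the level sets of $\ell$ shows that $g$ is localised.

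The parameter set has an $n^{-10}$-net of size $e^{Cd\log n}\le e^{C'\Lambda}$. By (2) with $x$ a large constant, $|\mathbb Gg|\le C$ on the net with probability tending to one. The value $g(x)$ is $C(1+\|x\|)^3$-Lipschitz in the parameters. The population and sample means of $(1+\|X\|)^3$ are at most $n^2$ with probability tending to one, and $ha\ge1/n$. The bound thus extends to all parameters.

Finally, the derivatives of $G$ and $G'(\cdot\,;m)$ along $m'$ are $\mathbb G[m'K'(\ell)]$ and $\mathbb G[mm'K''(\ell)]$. Their derivatives under rescaling are $\mathbb G[\ell K'(\ell)]$ and $\mathbb G[m\ell K''(\ell)]$. All four have the form just bounded. ∎

The next lemma separates signal from noise and disposes of the penalty.

**Lemma 3.** *On $\mathcal E$, for $|b|\le b_0$ and bounded tangent $m$,*
$$
\hat I(v,b)=I(v,b)+aG(W_{v,b})+o(a+h), \tag{3}
$$
$$
D\hat I(v,b)[m]=DI(v,b)[m]+\sqrt{\tau_n}\,G'(W_{v,b};m)+o(1+\sqrt{\tau_n}). \tag{4}
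$$
*Every minimiser of $f(v,\cdot)$ is within $o(h)$ of $\hat F(v)$, and*
$$
\hat\phi(v)=\min_{b\in\hat F(v)}\hat I(v,b)+o(a+h). \tag{5}
$$
*In particular $\sup_v|\hat\phi(v)-\phi(v)|\to0$, so every global minimiser $\hat v$ of $\hat\phi$ has $\phi(\hat v)\le\min\phi+o(1)$.*

**Proof.** With $\lambda=h/\hat h$ we have the identities $\hat I=I_{\hat h}+\lambda aG(\lambda W)$ and $D\hat I[m]=DI_{\hat h}[m]+\lambda^2(a/h)G'(\lambda W;m)$. Lemmas 1 and 2 give (3) and (4), and hence $|\partial_b\hat I|\le C(1+a/h)$ for $|b|\le b_0$.

Let a minimiser $\hat b$ lie at distance $s>0$ from $\hat F(v)$. Its penalty is at most $\hat I(v,v\cdot\hat\mu)\le C$, so $s\to0$ and $|\hat b|\le b_0$. Stationarity in $b$ gives $(1+\epsilon)L\eta^{-\epsilon}s^\epsilon=|\partial_b\hat I|$. Therefore $s\le s^\epsilon\le Ch(h+a)=o(h)$. Moving $b$ by $o(h)$ changes $\hat I$ by $o(a+h)$, which proves (5). The last claim follows from (3), (5) and Lemma 2. ∎

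## 3. Local Minima of the Projection Index

This section leads to Theorem 8, which locates and counts the local minimisers when $\tau_n$ has a positive finite limit. Lemma 4 supplies the upper bound, and Lemmas 6 and 7 supply the lower bound. Proposition 5 and Theorem 9 cover the limits zero and infinity.

A *cap* of radius $r$ is a set $\{v\in\mathcal S^{d-1}:\|v-v_0\|\le r\}$. Let $N(U)$ be the largest number of local minimisers of $\hat\phi$ in $U$ that are pairwise at least $h$ apart.

A *trap* is a cap of radius at most $h$ on whose boundary $\hat\phi$ exceeds its value at the centre by at least $ca$. Here $c>0$ is a constant provided by the theorem in question. A trap has a local minimiser in its interior. No continuous path from its centre along which $\hat\phi$ is nonincreasing can leave it.

We begin by showing that at a local minimiser the noise must cancel the slope.

**Lemma 4.** *Suppose $\tau_n$ is bounded. On $\mathcal E$, every local minimiser $v$ of $\hat\phi$ has an offset $b\in F(v)$ with $I(v,b)\le\phi(v)+o(1)$ and*
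$$
\sqrt{\tau_n}\,G'(W_{v,b};m)\ge-DI(v,b)[m]-o(1)\quad\text{for all }m\in T(v,b)\text{ with }\langle m^2\rangle\le1 .
$$

**Proof.** Let $\hat b$ minimise $f(v,\cdot)$. Then $(v,\hat b)$ is a local minimiser of $f$. If $\hat b\in\hat F(v)$, let $b$ be the nearest point of $F(v)$. If $\hat b$ lies to the right or left of $\hat F(v)$, let $b$ be the corresponding endpoint of $F(v)$.

Since $a=O(h)$, Lemmas 2 and 3 give $|b-\hat b|=o(h)$ and $I(v,b)\le\phi(v)+o(1)$. The displacements $m$ in question are bounded, by Lemma 1(2). By (4) and Lemma 2 it is enough to find a tangent $m'=m+o(1)$ with $D\hat I(v,\hat b)[m']\ge0$.

If $\hat b\in\hat F(v)$, the penalty has zero derivative and we take $m'=m$. If $\hat b$ lies to the right of $\hat F(v)$, take
$$
m'=\big(u,\ t+u\cdot\hat\mu+\alpha(\nabla\hat\sigma(v)-\nabla\sigma(v))\cdot u\big).
$$
Along $m'$ the distance to $\hat F$ has derivative $t-\alpha\nabla\sigma(v)\cdot u\le0$. The penalty thus has nonpositive derivative, and $D\hat I[m']\ge0$. The left side is symmetric. ∎

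As $G'$ is bounded on $\mathcal E$, the case of small dimension follows at once.

**Proposition 5.** *If $\tau_n\to0$, then with probability tending to one every local minimiser $v$ of $\hat\phi$ has an offset $b\in F(v)$ with $I(v,b)-\phi(v)=o(1)$ and $J(v,b)=o(1)$.*

For the lower bound we prescribe the noise near a hyperplane. A *site of variance $V$* is a deterministic quadruple $(v,b,\gamma,\nu)$, with $b\in F(v)$, $\gamma>0$ and $\nu$ a tangent affine function, such that
$$
4\sqrt\pi\,\big(\tfrac12\gamma^2I(v,b)+\langle\nu^2\rangle\big)=V. \tag{6}
$$
For fixed $V$, Lemma 1 bounds $\gamma$ and $\|\nu\|$. The *profile* of the site is the $C$-Lipschitz function
$$
\Pi(m)=\big\langle(\nu m-\gamma)\,e^{-m^2/4}\big\rangle_{v,b}.
$$
The term in $\gamma$ is a well, and the term in $\nu$ is a tilt. The next lemma is proved in Appendix A.

**Lemma 6.** *Suppose $d\to\infty$. Fix $r\in(0,1/2]$ and $V,\zeta,\delta>0$ with $V/2+\zeta<1$. Assign a site of variance $V$ to each $v$ in a given cap of radius $r$. On $\mathcal E$, apart from an event of probability at most $e^{-c\Lambda}$, at least $\exp\{(1-V/2-\zeta)\Lambda\}$ of these sites, with normals pairwise at least $h\log n$ apart, satisfy*
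$$
|G(W_{v,b}+m)-\Pi(m)|\le\delta\quad\text{for all tangent }m=(u,t)\text{ with }\|u\|\le1,\ |b+ht|\le b_0. \tag{7}
$$

In (7) the offset $b+ht$ ranges over all of $[-b_0,b_0]$. This is needed because MDP² can leave a local minimum of $\hat I$ by a jump in $b$.

We now choose the tilt. Suppose $\tau_n\to\tau\in(0,\infty)$, and put $q=h/a=\tau_n^{-1/2}$. Fix $j,\zeta>0$, and let $b\in B(v)$ satisfy $J(v,b)\le j$. Give the tangent space the inner product $\langle mm'\rangle$, and let $m_*$ be the projection of the negative gradient of $I$ onto $T(v,b)$. The standard properties of projection onto a closed convex cone give
$$
2\sqrt\pi\,\langle m_*^2\rangle=J(v,b),\qquad DI[m]+\langle m_*m\rangle\ge0\quad\text{for all }m\in T(v,b). \tag{8}
$$
Take $\nu=qm_*$ and $V=2j/\tau+\zeta$. For large $n$ we have $4\sqrt\pi\langle\nu^2\rangle=2J/\tau_n\le V-\zeta/2$. Hence (6) defines $\gamma$, and $\gamma\ge c$.

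For tangent $m=(u,t)$ write
$$
(v_m,b_m)=\frac{(v+hu,\ b+ht)}{\|v+hu\|},\qquad \Psi(m)=\frac{I(v_m,b_m)-I(v,b)}a+\Pi(m)-\Pi(0).
$$

**Lemma 7.** *For these sites there are constants $\rho\in(0,1]$ and $c_1>0$ such that, for large $n$, $\Psi(m)\ge c_1$ whenever $\|u\|=\rho$ and $b_m\in F(v_m)$.*

**Proof.** The condition $b_m\in F(v_m)$ means $|b+ht|\le\alpha\sigma(v+hu)$. We call such $m$ feasible.

*Small displacements.* Let $m$ be feasible with $\|m\|\le2$. Expanding $\sigma$ shows that $m$ is within $O(h)$ of $T(v,b)$. Taylor's theorem, Lemma 1(2) and the bounds $x-x^2/2\le1-e^{-x}\le x$ give
$$
\Psi(m)\ge q\big(DI[m]+\langle m_*m\rangle\big)+\tfrac14\gamma\langle m^2\rangle-C\|m\|^3-o(1).
$$
By (8) and Lemma 1(2) there is a constant $t_0\in(0,1]$ such that
$$
\Psi(m)\ge c\|m\|^2-o(1)\quad\text{for feasible }m\text{ with }\|m\|\le2t_0. \tag{9}
$$

*Changes of offset.* Let $m=(0,t)$ be feasible. Then $m\in T(v,b)$, and $DI[m]\ge0$ because $b\in B(v)$. Also
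$$
\Pi(m)-\Pi(0)=q\langle m_*m\rangle e^{-t^2/4}+\gamma I(v,b)\big(1-e^{-t^2/4}\big).
$$
If $|t|\le h^{-1/4}$, the first term of $\Psi$ equals $qDI[m]+o(1)$, and
$$
DI[m]+\langle m_*m\rangle e^{-t^2/4}\ge e^{-t^2/4}\big(DI[m]+\langle m_*m\rangle\big)\ge0 .
$$
If $|t|>h^{-1/4}$, the first term of $\Psi$ is nonnegative because $b\in B(v)$, and $\langle m_*m\rangle e^{-t^2/4}=o(1)$. In both cases
$$
\Psi(0,t)\ge c\big(1-e^{-t^2/4}\big)-o(1). \tag{10}
$$

Now let $m$ be feasible with $\|u\|=\rho\le t_0$. If $|t|\le t_0$, then (9) gives $\Psi(m)\ge c\rho^2-o(1)$. Otherwise choose a feasible $(0,t')$ with $|t-t'|\le C\rho$, which is possible since $\sigma$ is Lipschitz. As $q$ is bounded, $\Psi$ is $C$-Lipschitz on the domain in (7). For small $\rho$ we have $|t'|\ge t_0/2$, and (10) gives
$$
\Psi(m)\ge c\big(1-e^{-t_0^2/16}\big)-C\rho-o(1).
$$
A sufficiently small constant $\rho$ makes both lower bounds positive. ∎

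**Theorem 8.** *Assume (A1)–(A3), $d\to\infty$ and $\tau_n\to\tau\in(0,\infty)$. Fix $r\in(0,1/2]$ and $j,\zeta>0$. With probability tending to one, the following hold for all caps $U$ of radius $r$.*

**(a)** *Suppose $j/\tau+\zeta<1$, and every $v\in U$ has some $b\in B(v)$ with $J(v,b)\le j$. Then*
$$
N(U)\ge\exp\{(1-j/\tau-\zeta)\Lambda\},
$$
*and $U$ contains at least this many disjoint traps.*

**(b)** *Suppose $J(v,b)\ge j$ whenever $v\in U$, $b\in F(v)$ and $I(v,b)\le\phi(v)+\zeta$. Then*
$$
N(U)\le\exp\{(1-j/\tau+\zeta)\Lambda\}.
$$
*In particular, if $j/\tau>1+\zeta$, then $U$ contains no local minimiser.*

**Proof.** (a) Take an $(r/4)$-net of the sphere with $e^{O(d)}=e^{o(\Lambda)}$ points. Each $U$ contains the $h$-neighbourhood of a cap of radius $r/2$ centred at a net point. To every such smaller cap that satisfies the hypothesis, assign the sites of Lemma 7. Apply Lemma 6 with $V=2j/\tau+\zeta$, with $\zeta/2$ in place of $\zeta$, and with $\delta=c_1/4$. The exceptional events have total probability $o(1)$.

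It remains to show that a site satisfying (7) is the centre of a trap. The endpoints of $\hat F$ and $F$ differ by $o(a)$, and $\partial_b\hat I$ is bounded. So (5) holds with $F$ in place of $\hat F$ and error $o(a)$.

For $m$ as in (7), $W_{v_m,b_m}=(1+O(h^2))(W_{v,b}+m)$. Lemma 2, (3) and (7) therefore give
$$
\big|\hat I(v_m,b_m)-I(v_m,b_m)-a\Pi(m)\big|\le a(\delta+o(1)). \tag{11}
$$
Fix $u$ with $\|u\|=\rho$ and minimise over feasible $t$. Comparing with $m=0$ and using Lemma 7, we obtain
$$
\hat\phi(v_m)-\hat\phi(v)\ge a(c_1-2\delta-o(1))\ge c_1a/3 .
$$
These points $v_m$ form the boundary of a cap of radius at most $h$ about $v$. The centres are at least $h\log n$ apart, so the traps are disjoint and their local minimisers are more than $h$ apart.

(b) Put $\theta=(j/(2\sqrt\pi\tau))^{1/2}$. By Lemma 4, each local minimiser $v\in U$ gives a triple $(v,b,m)$ with $\|m\|\le C$, $\langle m^2\rangle\le1$ and $G'(W_{v,b};m)\ge\theta-o(1)$.

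Round $(v,b)$ to a fixed net of mesh $h/\log n$, and $m$ to a fixed net of mesh $1/\log n$. The number of rounded triples is at most
$$
(C\log n/h)^{d+1}(C\log n)^{d+1}=e^{(1+o(1))\Lambda}.
$$
By Lemmas 1 and 2, rounding changes $\langle m^2\rangle$ and $G'$ by $o(1)$. Minimisers that are $h$ apart give different rounded triples.

Consider a fixed triple with $\langle m^2\rangle\le1+o(1)$. Lemma 1(3) and $\int K'^2=1/(4\sqrt\pi)$ give
$$
\mathbb E[m^2K'(W)^2]=h\int K'(z)^2\langle m^2\rangle_{v,b+hz}\,dz\le\frac{(1+o(1))h}{4\sqrt\pi}.
$$
By (2), the probability that $G'\ge\theta-o(1)$ is at most $e^{-(2\sqrt\pi\theta^2-o(1))\Lambda}=e^{-(j/\tau-o(1))\Lambda}$. By Markov's inequality, with probability tending to one this occurs for at most $\exp\{(1-j/\tau+\zeta)\Lambda\}$ triples. That event does not depend on $U$. ∎

### 3.1 Above the Threshold

When $\tau_n\to\infty$ the population slope is negligible on the scale of the bandwidth, and a well without a tilt suffices.

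**Theorem 9.** *Assume (A1)–(A3), $\alpha>0$, $d\to\infty$ and $\tau_n\to\infty$. Fix $r\in(0,1/2]$ and $\zeta\in(0,1)$. With probability tending to one, every cap $U$ of radius $r$ contains at least $h^{-(1-\zeta)d}$ disjoint traps, and $N(U)\ge h^{-(1-\zeta)d}$.*

**Proof.** For each $v$ choose $b\in F(v)$ within $ah^{1/4}$ of $B(v)$ and at least $ah^{1/4}$ from both endpoints of $F(v)$. This is possible because $\alpha>0$. On $\mathcal E$ we then have $b\in\hat F(v)$ and $I(v,b)=\phi(v)+o(a)$.

Take $\nu=0$ and $V=\zeta$, so that $\gamma\ge c$. Apply Lemma 6, with $\zeta/2$ in place of $\zeta$, to a net of caps as before. Since $h=o(a)$, each resulting site satisfies (11). Taking $m=0$ gives
$$
\hat\phi(v)\le\phi(v)+a\big(-\gamma I(v,b)+\delta+o(1)\big).
$$

Now let $\|u\|=1$ and $b_m\in\hat F(v_m)$. Then $I(v_m,b_m)\ge\phi(v)-C(h+a\sqrt h)=\phi(v)-o(a)$. A normal variable $Y$ with variance $s^2$ satisfies $\mathbb Ee^{-Y^2/4}\le(1+s^2/2)^{-1/2}$. Applying this to each component, with (1), gives $\Pi(m)\ge-c_R\gamma I(v,b)$, where $c_R=(1+1/(2R))^{-1/2}<1$. By (5) and (11),
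$$
\hat\phi(v_m)-\hat\phi(v)\ge a\big((1-c_R)\gamma I(v,b)-2\delta-o(1)\big).
$$
This is at least $ca$ when $\delta$ is a small enough constant. ∎

The exponent cannot be improved, since the sphere has at most $(3/h)^d$ points that are $h$ apart.

## 4. Two Gaussian Clusters

Let $p$ be the equal mixture of two Gaussians with identity covariance and means $\pm y$, where $\Delta=\|y\|>0$ is fixed. Write $z=v\cdot y$, so that $I(v,b)=K(z)e^{-b^2/2}\cosh(zb)$.

Take $\alpha=0$. Then $\phi(v)=K(z)$, whose only local minimisers are the optimal directions $\pm y/\Delta$. For tangent $m=(u,0)$,
$$
DI[m]=-zK(z)\,u\cdot y,\qquad\langle m^2\rangle=K(z)\big(\|u\|^2+(u\cdot y)^2\big).
$$
The steepest $u$ is parallel to the component of $y$ orthogonal to $v$, and so
$$
J(v,0)=\sqrt2\,z^2e^{-z^2/2}\,\frac{\Delta^2-z^2}{1+\Delta^2-z^2}<\frac{2\sqrt2}{e}. \tag{12}
$$

**Corollary 10.** *In this model assume (A2), (A3), $d\to\infty$ and $\tau_n\to\tau\in(0,\infty)$. The distance from any global minimiser of $\hat\phi$ to $\{\pm y/\Delta\}$ tends to zero in probability. So does the Hausdorff distance between the set of local minimisers and $\{v:J(v,0)\le\tau\}$. The latter set contains caps of fixed radius about $\pm y/\Delta$, and is the whole sphere if $\tau\ge2\sqrt2/e$.*

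**Proof.** The first claim follows from Lemma 3, and the last from (12).

By (12), $J$ is a continuous function of the angle between $v$ and $y$, and this function does not depend on $n$. It is strictly log-concave in $z^2\in(0,\Delta^2)$, so $\{J\le\tau\}$ is the closure of $\{J<\tau\}$.

Fix $\delta>0$. By compactness of the range of angles, there are $r>0$ and $0<j_1<\tau<j_2$ with two properties. The $\delta$-neighbourhood of each point of $\{J\le\tau\}$ contains a cap of radius $r$ on which $J\le j_1$. Each point at distance at least $\delta$ from $\{J\le\tau\}$ is the centre of a cap of radius $r$ on which $J\ge j_2$. Apply Theorem 8(a) with $j_1$ and Theorem 8(b) with $j_2$, taking $\zeta$ small. ∎

With the recommended bandwidth and $d\sim An^{2/5}/\log n$, we have
$$
\tau=\frac{A}{3.645\,(1+\Delta^2)^{3/2}}.
$$
For every $A>0$ there are local minimisers whose slope stays bounded away from zero. Proposition 5 therefore fails for every positive limit of $\tau_n$. For $A\ge3.8\,(1+\Delta^2)^{3/2}$, every direction is within $o(1)$ of a local minimiser.

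## 5. Conclusions

For the Gaussian mixtures considered here, the MDP² index approximates its population version uniformly when $d\log(1/h)=o(nh)$. A general guarantee that its local minimisers are nearly stationary needs the stronger condition $d\log(1/h)=o(nh^3)$. Between the two scales, in growing dimension and with $\alpha>0$, the global solution is consistent while every cap of fixed radius contains exponentially many traps. Exact minimisation over the offset does not remove them. Any guarantee covering all local solutions therefore needs a bandwidth that depends on the dimension once $d$ reaches $n^{2/5}/\log n$.

These results are asymptotic, and they describe the objective rather than the path of a particular optimiser. The traps are narrow. We have not shown that BFGS started from a principal component falls into one, and that question remains open.

## Appendix A. Proof of Lemma 6

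We use two published inequalities.

*Kolmogorov's lower bound* (Ledoux and Talagrand, 1991, Lemma 8.1). For each $\varepsilon>0$ there are $C,c>0$ with the following property. Let $Y$ be a sum of independent centred variables bounded in modulus by $A$, with total variance $s^2$. If $x\ge Cs$ and $xA\le cs^2$, then $\mathbb P(Y>x)\ge\exp\{-(1+\varepsilon)x^2/(2s^2)\}$.

*Talagrand's inequality* (Klein and Rio, 2005, Theorems 1.1 and 1.2). Let $Y=\max_k\sum_ig_k(X_i)$, for finitely many centred functions with $|g_k|\le A$ and $\mathbb Eg_k^2\le s^2$. Then for $x>0$,
$$
\mathbb P(|Y-\mathbb EY|\ge x)\le2\exp\Big\{-\frac{x^2}{2ns^2+4A\,\mathbb EY+3Ax}\Big\}.
$$

The proof attaches one statistic to each site and divides the sites into groups. Each group is only just large enough for some statistic to reach the level $V$. A site that reaches it can then deviate in no other way, which forces its noise to follow the profile.

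**Step 1: the statistics.** The cap contains $(cr/(h\log n))^{d-1}=e^{(1-o(1))\Lambda}$ normals that are pairwise at least $h\log n$ apart. For each of their sites write $W=W_{v,b}$. Let $\bar\nu$ be $\nu$ clipped to $[-a^{-1/2},a^{-1/2}]$, and put
$$
\psi=4\sqrt\pi\,\big(\bar\nu K'(W)-\tfrac12\gamma K(W)\big).
$$
This function is localised, and $|\psi|\le Ca^{-1/2}$. With $\kappa=1/(4\sqrt\pi)$ we have $\int K'^2=\kappa$ and
$$
\int K(z)K(z+s)\,dz=2\kappa e^{-s^2/4},\qquad\int K'(z)K(z+s)\,dz=\kappa s\,e^{-s^2/4}.
$$

To compute moments, use the identity $\mathbb Eg=h\int\langle g\rangle_{v,b+hz}\,dz$, noting that $W=z$ on $H(v,b+hz)$. After substituting $W=z$, Lemma 1(3) lets us replace $b+hz$ by $b$ at a cost of $O(h^2)$, uniformly in $t$. By Lemma 1(2), replacing $\bar\nu$ by $\nu$ costs $o(h)$. For $m$ as in (7), the Gaussian integrals above now give
$$
\mathbb E\psi^2=h(V+o(1)),\qquad\mathbb E[\psi K(W+m)]=h(\Pi(m)+o(1)). \tag{13}
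$$
Since $\mathbb E\psi=O(h)$, the variance of $\psi$ is also $h(V+o(1))$.

For two different sites, the sine of the angle between the normals is at least $\tfrac12h\log n$. The joint density of $(v\cdot X,v'\cdot X)$ is therefore at most $C/(h\log n)$. With $\bar K=K+|K'|$, this gives $\mathbb E[\bar K(W)\bar K(W')]\le Ch/\log n$. Lemma 1(2) gives
$$
\mathbb E\big[(1+|\nu|)^2(1+|\nu'|)^2\bar K(W)\bar K(W')\big]\le Ch .
$$
By the Cauchy–Schwarz inequality,
$$
\mathbb E|\psi\psi'|=o(h). \tag{14}
$$

**Step 2: some statistic in a group is large.** Fix a small $\xi>0$ with $\xi^2\le\zeta$. Consider a group of $M=\lceil e^{(V+\xi^2)\Lambda/2}\rceil$ sites with statistics $\psi_1,\dots,\psi_M$, and put $Z=\max_k\mathbb G\psi_k$. Choose a constant $\theta$ with $V<\theta<\sqrt{V(V+\xi^2)}$. Let $Q$ be the number of $k$ with $\mathbb G\psi_k>\theta$.

Kolmogorov's bound applies with $x=\theta nha$, because $x/s\asymp\sqrt\Lambda\to\infty$ and $xA/s^2=O(\sqrt a)\to0$. Hence, for large $n$,
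$$
\mathbb EQ\ge Me^{-(\theta^2/(2V)+o(1))\Lambda}\ge1 .
$$
For $k\ne l$, (13) and (14) give $\mathbb E(\psi_k+\psi_l)^2=h(2V+o(1))$. By (2), both statistics exceed $\theta$ with probability at most $e^{-(\theta^2/V-o(1))\Lambda}$. Thus $\mathbb EQ^2\le e^{o(\Lambda)}(\mathbb EQ)^2$, and
$$
\mathbb P(Z>\theta)\ge\frac{(\mathbb EQ)^2}{\mathbb EQ^2}\ge e^{-o(\Lambda)}. \tag{15}
$$

A union bound in (2), integrated over $x$, shows that $\mathbb EZ\le C$. Apply Talagrand's inequality to $nhaZ$, with $A=Ca^{-1/2}$ and $s^2=Ch$. For $x_0=(\theta-V)/2$ it gives
$$
\mathbb P(|Z-\mathbb EZ|\ge x_0)\le2e^{-c\Lambda}.
$$
In view of (15), this forces $\mathbb EZ\ge\theta-x_0$ for large $n$. Therefore
$$
\mathbb P(Z<V)\le2e^{-c\Lambda}. \tag{16}
$$

**Step 3: a large statistic forces the profile.** In this step $C$ does not depend on $\xi$. For each site take a $\xi$-net of the domain in (7). It has at most $(C/\xi)^d/h=e^{o(\Lambda)}$ points, because $d\to\infty$ and $h\to0$. For $m$ in the net, the functions $g_\pm=\psi\pm\xi K(W+m)$ are localised. By (13), for large $n$,
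$$
\mathbb Eg_\pm^2\le h\big(V\pm2\xi\Pi(m)+C\xi^2\big).
$$

Apply (2) with $x=(V+2\xi^2)/2$ to every site of the group, every net point and both signs. The total failure probability is at most $Me^{o(\Lambda)}e^{-x\Lambda}=e^{-(\xi^2/2-o(1))\Lambda}$. Outside this event,
$$
\mathbb G\psi\pm\xi G(W+m)\le\sqrt{\big(V\pm2\xi\Pi(m)+C\xi^2\big)\big(V+2\xi^2\big)}+o(1)\le V\pm\xi\Pi(m)+C\xi^2 ,
$$
where the last step bounds a geometric mean by an arithmetic mean.

At a site with $\mathbb G\psi\ge V$, the two signs together give $|G(W+m)-\Pi(m)|\le C\xi$ on the net. On $\mathcal E$ both functions are $C$-Lipschitz, so the bound extends to the whole domain with a larger $C$. Choosing $\xi$ with $C\xi\le\delta$ gives (7).

**Step 4: counting.** Divide the sites of Step 1 into disjoint groups of size $M$, discarding any remainder. There are at least $\exp\{(1-V/2-\xi^2/2-o(1))\Lambda\}$ groups. Say that a group fails if $Z<V$ or if the exceptional event of Step 3 occurs. By (16) and Step 3, each group fails with probability at most $e^{-c\Lambda}$.

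By Markov's inequality, more than half of the groups fail with probability at most $2e^{-c\Lambda}$. On $\mathcal E$, every group that does not fail contains a site satisfying (7). Since $\xi^2\le\zeta$, this gives the stated number of sites for large $n$. ∎

## References

K. Asgari, A. Montanari and B. Saeed. Local minima of the empirical risk in high dimension: general theorems and convex examples. arXiv:2502.01953, 2025.

S. Ben-David, T. Lu, D. Pál and M. Sotáková. Learning low-density separators. *AISTATS*, 2009.

P. J. Bickel, G. Kur and B. Nadler. Projection pursuit in high dimensions. *Proceedings of the National Academy of Sciences*, 115, 2018.

S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

B. Derrida. Random-energy model: an exactly solvable model of disordered systems. *Physical Review B*, 24, 1981.

A. M. Frieze. On the independence number of random graphs. *Discrete Mathematics*, 81, 1990.

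B. Geshkovski, P. Rigollet and Y. Sun. On the number of modes of Gaussian kernel density estimators. arXiv:2412.09080, 2024.

R. D. Grozavescu and M. Girolami. Search dimension in unlabeled projection pursuit: a scaling law for subspace restriction. arXiv:2609.37917, 2026.

D. P. Hofmeyr. Clustering large data sets with incremental estimation of low-density separating hyperplanes. arXiv:2108.03442, 2021.

T. Klein and E. Rio. Concentration around the mean for maxima of empirical processes. *Annals of Probability*, 33, 2005.

V. Konakov and E. Mammen. The shape of kernel density estimates in higher dimensions. *Mathematical Methods of Statistics*, 6, 1997.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

A. Maillard, G. Ben Arous and G. Biroli. Landscape complexity for the empirical risk of generalized linear models. *Mathematical and Scientific Machine Learning*, 2020. arXiv:1912.02143.

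A. Maillard, T. Bonnaire and G. Biroli. Topological exploration of high-dimensional empirical risk landscapes: general approach, and applications to phase retrieval. arXiv:2602.17779, 2026.

E. Mammen. On qualitative smoothness of kernel density estimates. *Statistics*, 26, 1995.

S. Mei, Y. Bai and A. Montanari. The landscape of empirical risk for nonconvex losses. *Annals of Statistics*, 46, 2018.

A. Montanari and B. Saeed. Topological trivialization in non-convex empirical risk minimization. arXiv:2602.14969, 2026.

N. G. Pavlidis, D. P. Hofmeyr and S. K. Tasoulis. Minimum density hyperplanes. *Journal of Machine Learning Research*, 17, 2016. arXiv:1507.04201.

E. Subag. The complexity of spherical $p$-spin models: a second moment approach. *Annals of Probability*, 45, 2017.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
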